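# Iterated Kernel Ridge Regression: Minimax Optimal Rates for Implicit Learning and Transfer under Unknown Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper has two aims: (1) to learn, by convex kernel methods, a regression function that is specified only as the solution of an unknown equation, and (2) to transfer under concept shift when the transformation linking source and target is unknown. We refit kernel ridge regression with its previous prediction as an additional input. This estimates a nondegenerate solution of $F(x,f(x))=0$ with the risk bound that kernel ridge regression would have for $F$ itself, although $F$ is never observed. We then consider targets $f^Q=G(f^\delta,f^P)$ in dimension $d\ge2$. The source $f^P$ and the shift $f^\delta$ have Sobolev orders $m_P$ and $m_\delta$, and $G$ is unknown, bi-Lipschitz in its first argument, and has an inverse of Hölder order $\gamma\ge1$. With $n_P\ge n_Q$ source and target samples, the minimax rate is

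$$n_P^{-\frac{2m_P}{2m_P+d}}+n_Q^{-\frac{2m_\delta}{2m_\delta+d}}+n_Q^{-\frac{\gamma}{\gamma+1}}.$$

One polynomial-time estimator, built from fixed-bandwidth Gaussian kernels, attains this rate adaptively and without logarithmic loss. Every fine-tuning rule that is linear in the target labels has worst-case risk at least of order $n_Q^{-2\gamma/(2\gamma+d)}$. The same method gives polynomial-time minimax rates for single-index and additive models with an unknown bi-Lipschitz link under arbitrary designs.

## 1 Introduction

A kernel method estimates a regression function $f^*$ by searching a linear space, and its accuracy depends on how large that space must be. Many useful models are small but far from linear. When simple functions are passed through an unknown nonlinear map, the resulting class can have low metric entropy even though every linear space that approximates it is large. Kernel estimators are then computable but converge slowly, while least squares over the model converges fast but is a nonconvex problem. We show that both advantages can be had when the unknown map is invertible. We treat a single task first and then turn to transfer learning.

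### 1.1 Optimal learning of implicitly defined functions

Suppose that $f^*=G\circ\varphi$ with $G$ increasing, and let $g=G^{-1}$. The formula for $f^*$ is nonlinear in the unknowns, but the equation $g(f^*(x))-\varphi(x)=0$ is linear in them. This equation cannot be fitted directly, because $f^*(x)$ is seen only through noise and $g$ is nonlinear.

Our observation is that it need not be fitted. For a small step $\theta>0$, the map $y\mapsto y-\theta\{g(y)-\varphi(x)\}$ brings every $y$ closer to $f^*(x)$ by a fixed factor, and it is additive in $x$ and $y$. An additive regression of the labels on $x$ and the current prediction must do as well as this map, up to its own statistical error. Repeating the regression drives the risk down to that statistical error without identifying $g$ or $\varphi$.

**Contribution 1 (An implicit function theorem for kernel regression).** For every kernel and every design, iterated kernel ridge regression (KRR) learns the fixed point of any contraction in the reproducing kernel Hilbert space (RKHS) at the KRR rate (Theorem 1). After localization, it learns any continuous nondegenerate solution of a system of equations in the RKHS (Theorem 2). To our knowledge, this gives the first polynomial-time minimax estimators for single-index and additive models with an unknown bi-Lipschitz link under arbitrary bounded designs (Corollary 1).

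### 1.2 Transfer learning under an unknown transformation

Hypothesis transfer learning writes a target function as $f^Q=G(f^\delta,f^P)$. The source function $f^P$ is learned from a large sample, and the simple shift $f^\delta$ is learned from a small one. Lin and Reimherr (2025) use fixed-bandwidth Gaussian kernels to make this procedure robust to the unknown smoothness of $f^P$ and $f^\delta$. They assume that $G$ is given, and they name non-additive transformations as a direction for further work.

In applications, $G$ is rarely known, and an arbitrarily small error in it can remove the whole gain in rate (Proposition 1). However, their invertibility condition on $G$ supplies exactly the kind of equation needed in Section 1.1.

**Contribution 2 (Transfer without knowing the transformation).** We give a polynomial-time procedure that receives neither $G$ nor any smoothness parameter. It competes with all admissible pairs $(G,f^\delta)$ at once, and it keeps the target-only Sobolev rate when the source is useless (Theorem 4).

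**Contribution 3 (The exact price of an unknown transformation).** A matching lower bound shows that, for $d\ge2$, the price is one additive term $n_Q^{-\gamma/(\gamma+1)}$, whose exponent does not depend on $d$ (Theorem 3). When $d\ge2m_\delta$, Lipschitz regularity already makes this term negligible. Fine-tuning by any single spectral algorithm pays $n_Q^{-2\gamma/(2\gamma+d)}$ instead (Proposition 1).

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 develops iterated KRR, Section 5 applies it to transfer, and Section 6 concludes. All proofs are in the appendices. The paper reports no experiments.

## 2 Related Work

### 2.1 Regression with unknown links

The statistical benefit of composite structure is well understood. Horowitz and Mammen (2007) obtain univariate rates for additive models with an unknown link. Balabdaoui et al. (2019) treat monotone single-index models, and Schmidt-Hieber (2020) treats general compositions. These results concern global minimizers of nonconvex criteria. Entropy arguments of this kind also suggest the exponents in our transfer rate, but they do not provide an efficient estimator.

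Efficient algorithms for arbitrary designs begin with the Isotron of Kalai and Sastry (2009), refined by Kakade et al. (2011). Their analysis uses the inverse link as a comparison function, an idea that we also use. Gollakota et al. (2023) and Hu et al. (2025) give agnostic guarantees. The best error bound that we know in this line is of order $n^{-1/2}$. Dai et al. (2022) obtain faster convergence under an identifiability condition on the design.

Using a prediction as an input to a later fit is an old device (Wolpert, 1992; Tu, 2008). The closest algorithm that we know is the level-set boosting of Globus-Harris et al. (2023), which refits on the level sets of the current predictor under a weak learning condition. We combine this device with the contraction of Zarantonello (1960) and with the leave-one-out argument of Forster and Warmuth (2002) and Mourtada et al. (2021). What is new is that the combination learns implicit models with no loss in rate.

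### 2.2 Transfer learning under concept shift

Du et al. (2017) introduced general transformation functions and considered choosing one from a finite list by validation. Minami et al. (2023) showed that consistency of label transformation under squared loss leads to affine transformations, and they proposed a method for estimating these.

Adaptive minimax rates, up to logarithms, are known for additive shifts (Cai and Pu, 2024; Lin and Reimherr, 2024). The closest result is Theorem 4 of Lin and Reimherr (2025), which states the first two terms of our rate, up to logarithms, for a known $G$. We take from that paper the model and the idea of a fixed Gaussian kernel with an exponentially small ridge. We use none of its theorems.

Reeve et al. (2021) allow unknown transfer functions in classification, in a model without a smooth shift function. Perdikaris et al. (2017) give the source prediction as an input to a Gaussian process. For fixed hyperparameters, this is a linear rule covered by Proposition 1.

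## 3 Preliminaries

### 3.1 Background and basic concepts

Let $(Z,Y)$ take values in $\mathcal Z\times\mathbb R^q$, where $\mathcal Z$ is a measurable space, and let $f^*(z)=\mathbb E[Y\mid Z=z]$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm under the law of the input. Let $\mathbb B$ be the closed unit ball of $\mathbb R^q$ and $\Pi$ the projection onto it. Unless vector responses are mentioned, $q=1$.

**Assumption 1 (Boundedness and noise).** The function $f^*$ takes values in $\mathbb B$, and $\mathbb E[|Y-f^*(Z)|^2\mid Z]\le\sigma^2$ for some $\sigma>0$.

On a cube, $H^m(R)$ is the ball of radius $R$ in the Sobolev space of order $m>0$. For $\gamma>0$, put $r=\lceil\gamma\rceil-1$. The Hölder norm $\|\cdot\|_{C^\gamma}$ is the maximum of the sup norms of the partial derivatives of order at most $r$ and of the $(\gamma-r)$-Hölder constants of those of order $r$. Thus $\gamma=1$ means Lipschitz. Constants $c,C>0$ never depend on sample sizes or on the resolutions $k,l$ introduced below.

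### 3.2 Kernel ridge regression

Kernels are bounded, measurable and positive semidefinite. For $u\in\mathcal H_K^q$, let $\|u\|_K^2$ be the sum of the squared RKHS norms of its coordinates. We absorb the regularization parameter into the kernel, so that a kernel $K_0$ with ridge $\lambda$ corresponds to $K=K_0/\lambda$.

**Definition 1 (Clipped KRR).** Given pairs $(W_i,Y_i)_{i\le s}$, the estimator is $\Pi\hat u$, where

$$\hat u=\operatorname*{argmin}_{u\in\mathcal H_K^q}\ \sum_{i=1}^s|Y_i-u(W_i)|^2+(s+1)\|u\|_K^2 .$$

**Definition 2 (Effective dimension).** Let

$$\mathcal N(K)=\sup\operatorname{tr}\{\mathbf K(\mathbf K+sI)^{-1}\},$$

where the supremum is over all $s\ge1$ and all Gram matrices $\mathbf K$ of $s$ points.

Fix any bandwidth $h>0$. For an integer $k\ge1$, we use on cubes of any dimension the kernel

$$K_k(x,x')=k^{2k}\exp\{-|x-x'|^2/(2h^2)\}.\tag{1}$$

This is the fixed Gaussian kernel with ridge $\lambda=k^{-2k}$.

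### 3.3 Transfer learning under concept shift

Let $\mathcal X=[-1,1]^d$. We observe independent i.i.d. samples of sizes $n_P$ and $n_Q$ from laws $P$ and $Q$ on $\mathcal X\times\mathbb R$, with regression functions $f^P$ and $f^Q$.

For $\gamma\ge1$ and $L\ge2$, let $\mathcal G(\gamma,L)$ consist of the functions $g:[-1,1]^2\to\mathbb R$ such that

$$\|g\|_{C^\gamma}\le L,\qquad g(y,v)-g(y',v)\ge (y-y')/L\quad\text{whenever }y\ge y'.$$

**Assumption 2 (Design).** The laws $P$ and $Q$ have the same input distribution, with Lebesgue density at most $A$.

**Assumption 3 (Unknown transformation).** We have $f^P\in H^{m_P}(R)$, and there are $g\in\mathcal G(\gamma,L)$ and $f^\delta\in H^{m_\delta}(R)$ such that

$$g\big(f^Q(x),f^P(x)\big)=f^\delta(x).\tag{2}$$

Let $\Theta$ be the set of pairs $(P,Q)$ that satisfy Assumption 1 in both domains and Assumptions 2 and 3. The parameters $m_P,m_\delta,R>0$ and $A\ge2^{-d}$ are arbitrary.

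If $G(\cdot,v)$ is the inverse of $g(\cdot,v)$, then (2) reads $f^Q=G(f^\delta,f^P)$. Lin and Reimherr (2025) assume that $G$ is Lipschitz and invertible and that $g$ is Lipschitz in $v$. Up to a sign, this gives our slope condition. For $\gamma=1$, our only additional regularity requirement is that $g$ be Lipschitz in $y$ as well.

**Remark 1.** Their algorithm regresses the transformed labels $g(Y,f^P(X))$ on $X$. If $g$ is not affine in $y$, the resulting conditional mean generally does not satisfy (2). For example, with $g(y,v)=e^y$ and Gaussian noise, transforming back yields $f^Q+\sigma^2/2$. We take (2) as the definition of the shift, and we never transform a label.

## 4 Iterated kernel ridge regression

### 4.1 Warm-up: wrong transformations and linear fine-tuning

There are two obvious ways to proceed when $G$ is unknown. One is to guess it. The other is to give $f^P(x)$ to a kernel method as a feature.

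**Proposition 1.**

1. *(Wrong transformation)* Let $\tilde f=f^P+\mathcal A\big((X_i,Y_i-f^P(X_i))_{i\le n_Q}\big)$, where $\mathcal A$ is any learning algorithm and $f^P$ is known exactly. Fix $\epsilon\in(0,1]$. Over the pairs in $\Theta$ with $f^Q=(1-\epsilon)f^P$, the worst-case risk of $\tilde f$ is at least $c_\epsilon\, n_Q^{-2m_P/(2m_P+d)}$.

2. *(Linear fine-tuning)* Let $\tilde f=a_0+\sum_{i\le n_Q}a_iY_i$, where the functions $a_i$ may depend in any way on $f^P$, the source sample and the target inputs. Then

$$\sup_\Theta\mathbb E\|\tilde f-f^Q\|^2\ge c\,n_Q^{-\frac{2\gamma}{2\gamma+d}}.$$

The second statement covers every spectral algorithm whose features, kernel and regularization are chosen without the target labels. It holds however smooth the shift is. Its proof follows the familiar use of ridge functions against linear methods (Donoho and Johnstone, 1989; Barron, 1993).

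### 4.2 Convergence rates for implicitly defined functions

In this subsection the response may be a vector.

> **Algorithm 1 (Iterated KRR).**
>
> **Input:** a sample of size $n\ge2$ and a kernel $K$ on $\mathcal Z\times\mathbb B$.
>
> **Step 1 (Splitting).** Let $T=\lfloor\sqrt{n/2}\rfloor$. Take disjoint blocks of sizes $n_t=\lfloor n/\{2(T+1-t)^2\}\rfloor$ for $t=1,\dots,T$. Set $\hat f_0=0$.
>
> **Step 2 (Refitting).** For $t=1,\dots,T$, compute the KRR solution $\hat u_t$ on block $t$ with inputs $W_i=(Z_i,\hat f_{t-1}(Z_i))$. Set $\hat f_t(z)=\Pi\hat u_t(z,\hat f_{t-1}(z))$.
>
> **Output:** $\hat f=\hat f_T$.

The block sizes are positive and sum to at most $\pi^2n/12<n$. For fixed $q$, training takes $O(n^2)$ kernel evaluations and $O(n^3)$ arithmetic operations, as does a single KRR.

**Theorem 1 (Oracle inequality).** Suppose Assumption 1 holds. Let $u\in\mathcal H_K^q$, $\rho\in[0,1)$ and a measurable $\Delta\ge0$ satisfy

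$$|u(z,y)-f^*(z)|\le\rho\,|y-f^*(z)|+\Delta(z)\qquad\text{for all }z\in\mathcal Z,\ y\in\mathbb B.\tag{3}$$

Then

$$\mathbb E\|\hat f-f^*\|^2\le\frac{\|\Delta\|^2}{(1-\rho)^2}+\frac{\|u\|_K^2}{1-\rho}+\frac{4\{(\sigma^2+8)\mathcal N(K)+1\}}{(1-\rho)^3\,n}.$$

The algorithm does not know $u$, $\rho$ or $\Delta$. The case $\rho=0$ is the usual requirement that the RKHS approximate $f^*$. For $\rho>0$, the RKHS only needs to contain a function that improves every guess of $f^*$ by a fixed factor.

Monotone equations provide such functions. Let $q=1$, and suppose that the difference quotients of $F(z,\cdot)$ lie in $[1/L,L]$. Those of $y\mapsto y-F(z,y)/L$ then lie in $[0,1-L^{-2}]$, so

$$\Big|y-\frac{F(z,y)}L-f^*(z)\Big|\le(1-L^{-2})\,|y-f^*(z)|+\frac{|F(z,f^*(z))|}{L}.\tag{4}$$

Monotonicity can be replaced by the hypothesis of the classical implicit function theorem. For a finite measurable partition $\mathcal P$ of $\mathcal Z\times\mathbb B$, and points $w=(z,y)$ and $w'=(z',y')$, define

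$$K^{\mathcal P}(w,w')=\{K(w,w')+n(1+y\cdot y')\}\,\mathbf 1\{w\text{ and }w'\text{ lie in the same cell}\}.$$

**Theorem 2 (Implicit function theorem).** Suppose Assumption 1 holds, $\mathcal Z\subset\mathbb R^d$ is compact and $f^*$ is continuous. Let $F:\mathcal Z\times\mathbb B\to\mathbb R^q$ have a jointly continuous derivative $\partial_yF$. Assume that, for every $z$,

$$F(z,f^*(z))=0\qquad\text{and}\qquad\partial_yF(z,f^*(z))\text{ is invertible}.$$

For every partition $\mathcal P$ with sufficiently small cell diameters, there is a constant $C=C(F,f^*,\mathcal P,\sigma)$ with the following property. For every $n\ge2$, every kernel $K$ and every $\tilde F\in\mathcal H_K^q$ with $|F(z,y)-\tilde F(z,y)|\le D(z)$ for all $z,y$, Algorithm 1 with kernel $K^{\mathcal P}$ satisfies

$$\mathbb E\|\hat f-f^*\|^2\le C\Big\{\|D\|^2+\|\tilde F\|_K^2+\frac{\mathcal N(K)+1}{n}\Big\}.$$

The right side is the bias–variance bound for estimating $F$ by KRR from noisy values of $F$. No such values are available here. The equation may have other solutions, and $F$ need not be identifiable.

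### 4.3 Discussion

Theorem 1 settles the rates of two classical models. Here a *link* is a function $g\in\mathcal G(\gamma,L)$ that depends on $y$ only.

**Corollary 1 (Unknown links).** Suppose Assumption 1 holds and $g$ is an unknown link. Algorithm 1, with kernels that do not depend on the unknown functions or the design, satisfies the following bounds.

1. *(Single index)* If $g(f^*(z))=\theta\cdot z$, where $|\theta|\le1$ and $Z$ has any law on the unit ball of $\mathbb R^d$, then, with $C$ independent of $d$,

$$\mathbb E\|\hat f-f^*\|^2\le C\big\{\min(d/n,\,n^{-1/2})+n^{-\frac{2\gamma}{2\gamma+1}}\big\}.$$

2. *(Additive)* If $g(f^*(z))=\sum_{j\le d}\varphi_j(z_j)$, where $\|\varphi_j\|_{C^m}\le L$ and $Z$ has any law on $[-1,1]^d$, then

$$\mathbb E\|\hat f-f^*\|^2\le C_d\big\{n^{-\frac{2m}{2m+1}}+n^{-\frac{2\gamma}{2\gamma+1}}\big\}.$$

Both orders are minimax optimal.

Table 1 compares the single-index bound for $\gamma=1$ with earlier ones.

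**Table 1.** Single-index error bounds. Logarithms are omitted in the first three rows.

| Paper | Monotone link | Design | Error | Computation |
|---|---|---|---|---|
| Kakade et al. (2011) | Lipschitz | arbitrary | $\min\{(d/n)^{1/3},n^{-1/4}\}$ | polynomial |
| Hu et al. (2025) | bi-Lipschitz | arbitrary | $n^{-1/2}$ | polynomial |
| Balabdaoui et al. (2019) | bounded | regular, fixed $d$ | $n^{-2/3}$ | nonconvex least squares |
| Corollary 1 | bi-Lipschitz | arbitrary | $\min\{d/n,n^{-1/2}\}+n^{-2/3}$ | polynomial |

The settings are not identical. Kakade et al. and Balabdaoui et al. allow links with flat parts, which we do not. Hu et al. bound an agnostic excess loss. Our estimator is improper: it predicts $f^*$ but does not return $\theta$ or $g$.

## 5 Robust transfer learning under an unknown transformation

### 5.1 Methodology

Equation (2) is the sum of a function of $x$ and a function of two scalars. This suggests the kernel

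$$K_{k,l}\big((x,y),(x',y')\big)=K_k(x,x')+K_l\big((y,\hat f^P(x)),(y',\hat f^P(x'))\big),\tag{5}$$

where both summands are the fixed Gaussian kernels (1). Let $\mathcal D(n)$ be the set of powers of two in $[1,n]$.

> **Algorithm 2 (Transfer without a transformation).**
>
> **Step 1 (Source learning).** For each $k\in\mathcal D(n_P)$, fit clipped KRR with kernel $K_k$ on half of the source sample. Let $\hat f^P$ be the fit with the smallest squared error on the other half.
>
> **Step 2 (Iterated fine-tuning).** For each $k,l\in\mathcal D(n_Q)$, run Algorithm 1 with kernel $K_{k,l}$ on half of the target sample.
>
> **Step 3 (Validation).** Let $\hat f^Q$ be the result with the smallest squared error on the other half.

Steps 2 and 3 take $O(n_Q^3\log^2n_Q)$ arithmetic operations and kernel evaluations. They use the source only through the values of $\hat f^P$. We count operations on real numbers; the very small ridges call for extended precision in an implementation.

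### 5.2 Optimal convergence rate analysis

Write

$$\psi(n_P,n_Q)=n_P^{-\frac{2m_P}{2m_P+d}}+n_Q^{-\frac{2m_\delta}{2m_\delta+d}}+n_Q^{-\frac{\gamma}{\gamma+1}}.$$

**Theorem 3 (Lower bound).** If $d\ge2$ and $n_P\ge n_Q\ge1$, then

$$\inf_{\tilde f}\ \sup_\Theta\ \mathbb E\|\tilde f-f^Q\|^2\ge c\,\psi(n_P,n_Q),$$

where the infimum is over all estimators based on both samples. The first two terms of $\psi$ remain a lower bound when $d=1$, and also when $g(y,v)=y-v$ is known.

**Theorem 4 (Upper bound).** Let $d\ge1$ and $n_P,n_Q\ge4$. Suppose Assumption 1 holds in both domains and Assumption 2 holds.

1. Let $\hat f^P:\mathcal X\to[-1,1]$ be any predictor independent of the target sample. For every $m>0$, $\gamma\ge1$, $g\in\mathcal G(\gamma,L)$ and $\varphi\in H^m(R)$, Steps 2 and 3 give

$$\mathbb E\big[\|\hat f^Q-f^Q\|^2\,\big|\,\hat f^P\big]\le C\Big\{\|g(f^Q,\hat f^P)-\varphi\|^2+n_Q^{-\frac{2m}{2m+d}}+n_Q^{-\frac{\gamma}{\gamma+1}}\Big\}.\tag{6}$$

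   The constant depends only on $m,\gamma,L,R,A,\sigma,d$ and $h$.

2. Algorithm 2 satisfies

$$\sup_\Theta\ \mathbb E\|\hat f^Q-f^Q\|^2\le C\,\psi(n_P,n_Q).$$

Algorithm 2 uses none of the parameters of $\Theta$. For $d\ge2$ and $n_P\ge n_Q$, it is therefore minimax optimal for all of them simultaneously.

### 5.3 Discussion

The first two terms of $\psi$ are unavoidable even for a known additive shift. The third is at most the second exactly when

$$\gamma\ \ge\ \gamma^*:=2m_\delta/d.$$

At and above this threshold, not knowing the transformation costs only a constant factor. Below it, learning the transformation is the bottleneck once the source sample is large.

Linear fine-tuning cannot match the second term unless $\gamma\ge m_\delta$. It is polynomially suboptimal whenever $d\ge3$, $\gamma<m_\delta$ and $n_P$ is large enough.

**Example 1.** Let $d=10$, $m_\delta=5$ and $\gamma=1$, with a very large source sample. Algorithm 2 attains $n_Q^{-1/2}$, which is also the optimal rate for a known additive shift. No linear fine-tuning rule does better than $n_Q^{-1/6}$.

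Inequality (6) does not require the model to be correct. Taking $g(y,v)=y$, $\varphi=f^Q$ and $\gamma$ large shows that the risk is $O(n_Q^{-2m/(2m+d)})$ whenever $f^Q\in H^m(R)$, whatever the source predictor is. So there is no negative transfer at the level of Sobolev rates.

Compared with Lin and Reimherr (2025), Theorem 4 also removes the logarithmic factors, the restriction $m>d/2$ and the condition on the eigenfunctions, and it needs only a finite noise variance. In return, it concerns clipped KRR rather than every spectral algorithm, and it bounds the expected risk.

## 6 Conclusion

Refitting KRR on its own predictions extends its guarantees from functions in an RKHS to solutions of equations in that RKHS. For hypothesis transfer, this removes the need to specify how source and target are related. It yields the exact minimax rate for $d\ge2$, adaptively and in polynomial time.

Two questions remain open. We do not know whether the same rate is attainable in polynomial time when $G$ has flat parts or folds. We have also not determined the minimax rate when $d=1$ and $\gamma<2m_\delta$, where the pair $(f^Q,f^P)$ may fill only a curve.

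## Appendix A. Proofs of Main Results for Iterated Kernel Ridge Regression

### A.1 Proof of Theorem 1

Let $a_t=\mathbb E\|\hat f_t-f^*\|^2$ and $V=(\sigma^2+8)\mathcal N(K)$. Conditionally on the earlier blocks, $\hat f_{t-1}$ is a fixed function and block $t$ is an i.i.d. sample. Lemma 1 therefore applies with $W=(Z,\hat f_{t-1}(Z))$.

By convexity, $(\rho a+b)^2\le\rho a^2+b^2/(1-\rho)$. Combining this with (3) gives

$$a_t\le\rho\,a_{t-1}+\frac{\|\Delta\|^2}{1-\rho}+\|u\|_K^2+\frac{V}{n_t+1}.$$

For $j=T+1-t$ we have $1/(n_t+1)\le2j^2/n$. Also $a_0\le1\le2(T+1)^2/n$. Unrolling the recursion, and counting $\rho^Ta_0$ as the term $j=T+1$, we obtain

$$a_T\le\frac{\|\Delta\|^2}{(1-\rho)^2}+\frac{\|u\|_K^2}{1-\rho}+\frac{2(V+1)}{n}\sum_{j\ge1}j^2\rho^{j-1}.$$

The series equals $(1+\rho)/(1-\rho)^3\le2/(1-\rho)^3$. ∎

### A.2 Proof of Theorem 2

The matrix $M(z)=\partial_yF(z,f^*(z))^{-1}$ is continuous in $z$, so its operator norm is bounded by some $M_0$. By uniform continuity of $f^*$ and $\partial_yF$, there is $r>0$ such that

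$$\|I-M(z')\,\partial_yF(z,y)\|_{\rm op}\le\tfrac12\quad\text{whenever }|z-z'|\le r\text{ and }|y-f^*(z)|\le2r.\tag{7}$$

Choose $r_0\in(0,r/2]$ such that $|f^*(z)-f^*(z')|\le r/2$ whenever $|z-z'|\le r_0$. Let $\mathcal P$ have $J$ cells, each of diameter at most $r_0$. We define $u$ cell by cell.

*Cells near the graph of $f^*$.* Suppose the cell contains a point $(z',y')$ with $|y'-f^*(z')|\le r$. Every point $(z,y)$ of the cell then has $|y-f^*(z)|\le2r$. Put

$$u(z,y)=y-M(z')\tilde F(z,y).$$

Integrating (7) along the segment from $f^*(z)$ to $y$, and using $F(z,f^*(z))=0$, gives

$$|y-M(z')F(z,y)-f^*(z)|\le\tfrac12|y-f^*(z)|.$$

Replacing $F$ by $\tilde F$ adds at most $M_0D(z)$.

*Other cells.* Every point of such a cell has $|y-f^*(z)|>r$. Pick one point $(z',y')$ in it and put $u(z,y)=f^*(z')$. Then

$$|u(z,y)-f^*(z)|\le r/2\le\tfrac12|y-f^*(z)|.$$

Thus (3) holds with $\rho=1/2$ and $\Delta=M_0D$.

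The kernel $n(1+y\cdot y')$ has rank $q+1$. In its RKHS, the identity map has squared norm $q/n$, and a constant in $\mathbb B$ has squared norm at most $1/n$. Lemma 2 now gives

$$\|u\|_{K^{\mathcal P}}^2\le J\big(M_0^2\|\tilde F\|_K^2+q/n\big),\qquad\mathcal N(K^{\mathcal P})\le J\{\mathcal N(K)+q+1\}.$$

Theorem 1 completes the proof. ∎

### A.3 Proof of Corollary 1

*Upper bounds.* Let $l=\lceil n^{1/(2\gamma+1)}\rceil$. By Lemma 3, there is a function $u_0$ on $[-1,1]$ with

$$\sup_y|u_0(y)-\{y-g(y)/L\}|+\|u_0\|_{K_l}\le Cl^{-\gamma}.$$

For the single-index model, use $K=a\,z\cdot z'+K_l(y,y')$, where $a=n$ if $d\le\sqrt n$ and $a=\sqrt n$ otherwise. By (4), the function $u=u_0(y)+\theta\cdot z/L$ satisfies (3) with $\rho=1-L^{-2}$ and $\Delta=Cl^{-\gamma}$. Lemmas 2 and 3 give

$$\|u\|_K^2\le1/a+Cl^{-2\gamma},\qquad\mathcal N(K)\le\min(d,a)+Cl.$$

Theorem 1 gives the first bound.

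For the additive model, use $K=\sum_jK_k(z_j,z_j')+K_l(y,y')$ with $k=\lceil n^{1/(2m+1)}\rceil$. Add to $u_0$ the approximants of $\varphi_j/L$ from Lemma 3. Then (3) holds with the same $\rho$, and

$$\|\Delta\|^2+\|u\|_K^2\le C_d(k^{-2m}+l^{-2\gamma}),\qquad\mathcal N(K)\le C(dk+l).$$

Theorem 1 gives the second bound.

*Lower bounds.* We use Gaussian noise and Lemmas 5 and 6.

- For the term $\min(d/n,n^{-1/2})$, take $g(y)=y$ and $N=\min(d,\lceil\sqrt n\rceil)$. Let $Z$ be uniform on $N$ coordinate vectors, and let the corresponding coordinates of $\theta$ lie in $\{0,\frac12\sqrt{N/n}\}$, with the others zero. Then $|\theta|\le1$, and Lemma 5 gives the order $N/n$.
- For the term $n^{-2m/(2m+1)}$, take $g(y)=y$ and $Z_1$ uniform. Let $\varphi_1$ range over the univariate family of Lemma 6, and set the other components to zero.
- For the term $n^{-2\gamma/(2\gamma+1)}$, let the index be $Z_1$, uniform on $[-1,1]$. Apply the third construction of Appendix B.1 with $b=1$ and the variable $v$ deleted. ∎

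### A.4 Supporting Lemmas

The first lemma is a ridge version of the leave-one-out bound of Mourtada et al. (2021). Its leading constant is one, which is what allows it to be iterated.

**Lemma 1.** Suppose Assumption 1 holds, and let $W$ be a fixed measurable function of $Z$. Clipped KRR on $s$ i.i.d. pairs satisfies, for every $u\in\mathcal H_K^q$ and an independent test input,

$$\mathbb E|\Pi\hat u(W)-f^*(Z)|^2\le\mathbb E|u(W)-f^*(Z)|^2+\|u\|_K^2+\frac{(\sigma^2+8)\mathcal N(K)}{s+1}.$$

*Proof.* Regard the test pair as observation $s+1$. Let $\tilde u$ minimize the criterion on all $s+1$ observations, with the same penalty $(s+1)\|u\|_K^2$. Its hat matrix is $H=\mathbf K\{\mathbf K+(s+1)I\}^{-1}$. Put $\eta=H_{s+1,s+1}\in[0,1]$.

If the last label is replaced by $\hat u(W)$, the minimizer becomes $\hat u$. By linearity in the labels,

$$\tilde u(W)=(1-\eta)\hat u(W)+\eta Y.$$

The noise $Y-f^*(Z)$ is centered given all inputs and the other labels. Hence

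$$\mathbb E|\tilde u(W)-f^*(Z)|^2\ge\mathbb E\big[(1-\eta)^2|\hat u(W)-f^*(Z)|^2\big]\ge\mathbb E|\Pi\hat u(W)-f^*(Z)|^2-8\,\mathbb E\eta.$$

The last step uses $(1-\eta)^2\ge1-2\eta$, together with the facts that projection does not increase the error and that the projected squared error is at most $4$.

By exchangeability, $\mathbb E\eta\le\mathcal N(K)/(s+1)$, and the left side equals

$$\frac1{s+1}\,\mathbb E\sum_{i\le s+1}|\tilde u(W_i)-f^*(Z_i)|^2 .$$

Condition on the inputs and split the sum into variance and squared bias. The variance is at most $\sigma^2\operatorname{tr}H^2\le\sigma^2\mathcal N(K)$. The squared bias is the residual sum of squares of the fit to the noiseless labels. By optimality of that fit, it is at most $\sum_i|u(W_i)-f^*(Z_i)|^2+(s+1)\|u\|_K^2$. Taking expectations finishes the proof. ∎

**Lemma 2.**

1. $\mathcal N(K)$ is at most the rank of $K$, and at most $\sup_wK(w,w)$.
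2. $\mathcal N(K+K')\le\mathcal N(K)+\mathcal N(K')$ and $\|u+u'\|_{K+K'}^2\le\|u\|_K^2+\|u'\|_{K'}^2$.
3. Composing a kernel and its functions with a map does not increase $\mathcal N$ or the norms. The same holds for setting them to zero outside a set.

*Proof.* The first statement follows from $\operatorname{tr}\{\mathbf K(\mathbf K+sI)^{-1}\}\le\min(\operatorname{rank}\mathbf K,\operatorname{tr}\mathbf K/s)$. Subadditivity follows from $(\mathbf K+\mathbf K'+sI)^{-1}\preceq(\mathbf K+sI)^{-1}$ and the same inequality with $\mathbf K$ and $\mathbf K'$ exchanged.

A Gram matrix of a composed kernel is a Gram matrix of $K$. A Gram matrix of a restricted kernel is a Gram matrix of $K$ on $s'\le s$ points, padded with zeros, and replacing $s$ by $s'$ only increases the trace.

The statements about norms follow by writing $u=\langle a,\Phi\rangle$ for a feature map $\Phi$, and then concatenating, composing or restricting feature maps. ∎

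The next lemma rests on the Taylor features of Steinwart et al. (2006). Design-free spectral bounds of a similar kind appear in Belkin (2018).

**Lemma 3.** On $[-1,1]^p$, the kernel (1) satisfies $\mathcal N(K_k)\le Ck^p$. For every $m>0$ and $\varphi\in H^m$, there is $u$ with

$$\|u-\varphi\|_{L^2(dx)}+\|u\|_{K_k}\le Ck^{-m}\|\varphi\|_{H^m}.$$

The same holds with the sup norm and $C^m$ in place of $L^2(dx)$ and $H^m$.

*Proof.* Let $w(x)=e^{-|x|^2/(2h^2)}$, and for a multi-index $\nu$ let $e_\nu(x)=w(x)x^\nu/(h^{|\nu|}\sqrt{\nu!})$. Then

$$K_k(x,x')=k^{2k}\sum_\nu e_\nu(x)e_\nu(x').$$

The terms with $|\nu|<3k$ form a kernel of rank at most $(3k)^p$. With $t=|x|^2/h^2\le p/h^2$, the remaining terms have diagonal

$$k^{2k}e^{-t}\sum_{j\ge3k}\frac{t^j}{j!}\le\frac{k^{2k}t^{3k}}{(3k)!}\le(C/k)^k\le C'.$$

Lemma 2 gives the bound on $\mathcal N(K_k)$.

For the approximation, normalize $\varphi$ to have norm one. Jackson's theorem on the cube says that a function in $H^m$ is within $Ck^{-m}$ times its norm, in $L^2(dx)$, of a polynomial of total degree at most $k$ (Canuto and Quarteroni, 1982). The same holds for $C^m$ and the sup norm (Timan, 1963).

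Multiplication by $1/w$ is bounded on both spaces. Let $S=\sum_\nu c_\nu x^\nu$ be the resulting approximant of $\varphi/w$, and put $u=wS$. Then $u$ has the required error and $\|S\|_{L^2(dx)}\le C$.

Expand $S$ in orthonormal tensor Legendre polynomials. There are at most $(k+1)^p$ terms, with bounded coefficients. By the three-term recurrence, the monomial coefficients of the classical Legendre polynomial of degree $j$ have absolute sum at most $3^j$. Hence $\sum_\nu|c_\nu|\le C^k$. Since $\nu!\le k^k$ for $|\nu|\le k$,

$$\|u\|_{K_k}^2\le k^{-2k}\sum_\nu c_\nu^2\,h^{2|\nu|}\,\nu!\le(C/k)^k\le C'k^{-2m}.\qquad∎$$

## Appendix B. Proofs of Main Results for Transfer under an Unknown Transformation

### B.1 Proof of Theorem 3

Take the uniform design and $N(0,\sigma^2)$ noise. It suffices to obtain each term of $\psi$ on some subset of $\Theta$.

*The source term.* Let $g(y,v)=y-v$, which belongs to $\mathcal G(\gamma,2)$, and let $f^\delta=0$. Then $f^Q=f^P$, and we have at most $2n_P$ observations from one regression model. Let $f^P$ range over the family of Lemma 6 with $p=d$, $m=m_P$ and $n=2n_P$. Lemma 5 gives the first term.

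*The shift term.* Keep $g$ and let $f^P=0$, so that $f^Q=f^\delta$. The source sample carries no information. The same argument with $m=m_\delta$ and $n=n_Q$ gives the second term.

*The transformation term.* Let $f^\delta(x)=bx_1$ and $f^P(x)=bx_2$, where $b\in(0,1]$ is small enough for the Sobolev constraints. Take the family $\chi_\omega$ of Lemma 6 on $[-b,b]^2$, with $m=\gamma$ and $n=n_Q$, and extend it by zero. Put

$$g_\omega(y,v)=y+\chi_\omega(y,v).$$

Since $\gamma\ge1$, a small amplitude ensures that $\partial_yg_\omega\in[\frac12,\frac32]$ and $g_\omega\in\mathcal G(\gamma,2)$. Each $g_\omega(\cdot,v)$ is an increasing bijection of $[-b,b]$. So the equation $g_\omega(f_\omega(x),bx_2)=bx_1$ defines an admissible target $f_\omega$.

Writing $v=bx_2$, we have

$$g_{\omega'}(f_\omega,v)-g_{\omega'}(f_{\omega'},v)=(\chi_{\omega'}-\chi_\omega)(f_\omega,v).$$

The absolute value of the left side lies between $\frac12|f_\omega-f_{\omega'}|$ and $\frac32|f_\omega-f_{\omega'}|$. Moreover, $(f_\omega(X),bX_2)$ has density $\partial_yg_\omega/(2b)^2$ on $[-b,b]^2$. It follows that

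$$\|f_\omega-f_{\omega'}\|^2\asymp\int(\chi_\omega-\chi_{\omega'})^2\,dy\,dv,$$

with constants depending only on $b$. The law of the source sample does not depend on $\omega$. Lemmas 5 and 6 give the lower bound $c\,n_Q^{-2\gamma/(2\gamma+2)}$. ∎

### B.2 Proof of Theorem 4

*Part 1.* Condition on $\hat f^P$, and put $F(x,y)=g(y,\hat f^P(x))-\varphi(x)$. Its difference quotients in $y$ lie in $[1/L,L]$. By Lemma 3 and the density bound, there are $u_1$ on $\mathcal X$ and $u_2$ on $[-1,1]^2$ with

$$\|u_1-\varphi/L\|+\|u_1\|_{K_k}\le Ck^{-m},$$

$$\sup_{y,v}\big|u_2(y,v)-\{y-g(y,v)/L\}\big|+\|u_2\|_{K_l}\le Cl^{-\gamma}.$$

Let $u(x,y)=u_1(x)+u_2(y,\hat f^P(x))$. By (4), condition (3) holds for $f^*=f^Q$ with $\rho=1-L^{-2}$ and

$$\Delta=\tfrac1L\,|g(f^Q,\hat f^P)-\varphi|+|u_1-\varphi/L|+Cl^{-\gamma}.$$

Lemmas 2 and 3 give

$$\|u\|_{K_{k,l}}^2\le C(k^{-2m}+l^{-2\gamma}),\qquad\mathcal N(K_{k,l})\le C(k^d+l^2).$$

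These bounds use no regularity of $\hat f^P$ or of the iterates. By Theorem 1, the candidate indexed by $(k,l)$ has conditional expected risk at most

$$C\Big\{\|g(f^Q,\hat f^P)-\varphi\|^2+k^{-2m}+l^{-2\gamma}+\frac{k^d+l^2}{n_Q}\Big\}.$$

The grid contains $k$ and $l$ within a factor two of $n_Q^{1/(2m+d)}$ and $n_Q^{1/(2\gamma+2)}$, respectively. By Lemma 4, validation multiplies the bound by three and adds $C(\log n_Q)^2/n_Q$, which is $O(n_Q^{-\gamma/(\gamma+1)})$. This proves (6).

*Part 2.* By Lemmas 1 and 3, the source candidate with index $k$ has risk at most $C(k^{-2m_P}+k^d/n_P)$. Lemma 4 then gives

$$\mathbb E\|\hat f^P-f^P\|^2\le C\,n_P^{-\frac{2m_P}{2m_P+d}}.$$

Apply (6) with the true $g$ and $\varphi=f^\delta$. By (2) and the Lipschitz property of $g$,

$$|g(f^Q,\hat f^P)-f^\delta|\le L\,|\hat f^P-f^P|.$$

Taking expectations over the source sample completes the proof. ∎

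### B.3 Proof of Proposition 1

We again use the uniform design and Gaussian noise, and we write $n=n_Q$.

*Part 1.* These pairs satisfy (2) with $g(y,v)=y-(1-\epsilon)v$ and $f^\delta=0$. The algorithm $\mathcal A$ receives $n$ observations with regression function $-\epsilon f^P$, and $\tilde f-f^Q$ is its error in estimating that function. Lemmas 5 and 6 give the claim.

*Part 2.* Fix any admissible $f^P$. Let $k=\lceil n^{1/(2\gamma+d)}\rceil$ and $N=k^d$. For $\omega\in\{1,\dots,k\}^d$, set

$$f^\delta_\omega(x)=b\,\omega\cdot x/k,\qquad G_\pm(t)=t\pm c_0k^{-\gamma}\sin(\pi kt/b).$$

Here $b\le1/(2d)$ is a constant small enough that every $f^\delta_\omega$ lies in $H^{m_\delta}(R)$.

We check that $G_\pm^{-1}\in\mathcal G(\gamma,2)$ for a small constant $c_0\le1/2$. Write $G_\pm(t)=k^{-1}\Gamma(kt)$, where

$$\Gamma(s)=s\pm c_0k^{1-\gamma}\sin(\pi s/b).$$

If $c_0\le b/(2\pi)$, then $\Gamma'\ge1/2$, and each derivative of $\Gamma$ is bounded uniformly in $k$ and $c_0$. The function $\zeta=\sin(\pi\Gamma^{-1}/b)$ therefore has uniformly bounded derivatives of each order. Finally,

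$$G_\pm^{-1}(y)=y\mp c_0k^{-\gamma}\zeta(ky).$$

The second summand has $C^\gamma$ norm and Lipschitz constant $O(c_0)$, which proves the claim.

The resulting targets are

$$f_\omega^\pm=f^\delta_\omega\pm\varepsilon\phi_\omega,\qquad\phi_\omega(x)=\sqrt2\sin(\pi\omega\cdot x),\qquad\varepsilon=c_0k^{-\gamma}/\sqrt2 .$$

They are bounded by one, and the $\phi_\omega$ are orthonormal.

Condition on the source sample and the target inputs, whose law is the same for all these targets. Put $Sf=\sum_{i\ge1}a_if(X_i)$. By the parallelogram identity, the average of the risks at $f_\omega^+$ and $f_\omega^-$ is at least

$$\varepsilon^2\|S\phi_\omega-\phi_\omega\|^2+\sigma^2\sum_{i\ge1}\|a_i\|^2 .$$

Let $\tau=N^{-1}\sum_\omega\langle S\phi_\omega,\phi_\omega\rangle$. The average of $\|S\phi_\omega-\phi_\omega\|^2$ over $\omega$ is at least $(1-\tau)^2$. By the Cauchy–Schwarz inequality,

$$N|\tau|=\Big|\sum_{i\ge1}\Big\langle a_i,\sum_\omega\phi_\omega(X_i)\phi_\omega\Big\rangle\Big|\le\Big(2Nn\sum_{i\ge1}\|a_i\|^2\Big)^{1/2}.$$

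The risk averaged over the whole family is thus at least

$$\varepsilon^2(1-\tau)^2+\frac{\sigma^2N}{2n}\,\tau^2\ \ge\ \frac14\min\Big(\varepsilon^2,\frac{\sigma^2N}{2n}\Big)\ \ge\ c\,n^{-\frac{2\gamma}{2\gamma+d}}.\qquad∎$$

### B.4 Supporting Lemmas

The following three facts are standard. We include short proofs in the forms used above.

**Lemma 4.** Suppose Assumption 1 holds, and let $f_1,\dots,f_M$ be fixed functions with values in $\mathbb B$. Let $\hat\jmath$ minimize the squared error on an i.i.d. sample of size $s$. Then

$$\mathbb E\|f_{\hat\jmath}-f^*\|^2\le3\min_j\|f_j-f^*\|^2+8(1+\sigma^2)M/s.$$

*Proof.* Let $r_j=\|f_j-f^*\|^2$, and let $\hat r_j$ be the empirical loss of $f_j$ minus that of $f^*$. Then $\mathbb E\hat r_j=r_j$ and $\operatorname{Var}\hat r_j\le4(1+\sigma^2)r_j/s$.

Put $\xi=\max_j(|\hat r_j-r_j|-r_j/2)_+$. Indices with $r_j=0$ contribute nothing. For the others, $(x-r_j/2)_+\le x^2/(2r_j)$. Hence $\mathbb E\xi\le2(1+\sigma^2)M/s$. For every $j$,

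$$r_{\hat\jmath}/2-\xi\le\hat r_{\hat\jmath}\le\hat r_j\le3r_j/2+\xi,$$

so $r_{\hat\jmath}\le3r_j+4\xi$. ∎

**Lemma 5.** Consider $n$ observations with a common input law and $N(0,\sigma^2)$ noise. Let $d_H$ be the Hamming distance. Suppose that regression functions $f_\omega$, $\omega\in\{0,1\}^N$, satisfy

$$c_1\varepsilon^2\,\frac{d_H(\omega,\omega')}{N}\le\|f_\omega-f_{\omega'}\|^2\le c_2\varepsilon^2\,\frac{d_H(\omega,\omega')}{N},\qquad n\varepsilon^2\le N.$$

Then every estimator has worst-case risk at least $c\varepsilon^2$, where $c=c(c_1,c_2,\sigma)$. This remains true given independent auxiliary data whose law does not depend on $\omega$.

*Proof.* Neighboring indices give laws with Kullback–Leibler divergence at most $\alpha=c_2/(2\sigma^2)$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives $\max_\omega\mathbb E\,d_H(\hat\omega,\omega)\ge Ne^{-\alpha}/4$ for every estimator $\hat\omega$. Given $\tilde f$, let $f_{\hat\omega}$ be a nearest member of the family. Since $\|\tilde f-f_\omega\|\ge\frac12\|f_{\hat\omega}-f_\omega\|$, the claim follows. ∎

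**Lemma 6.** Fix a cube in $\mathbb R^p$ and $m>0$. Let $k=\lceil n^{1/(2m+p)}\rceil$, $N=k^p$ and $\varepsilon=k^{-m}$. Divide the cube into $N$ congruent subcubes. In subcube $j$, place a rescaled copy $\beta_j$ of a fixed nonzero smooth function compactly supported in the open unit cube. For an amplitude $a>0$, put

$$\chi_\omega=a\,\varepsilon\sum_j\omega_j\beta_j,\qquad\omega\in\{0,1\}^N.$$

Then $\|\chi_\omega\|_{C^m}+\|\chi_\omega\|_{H^m}\le Ca$, and

$$\int(\chi_\omega-\chi_{\omega'})^2=c\,a^2\varepsilon^2\,\frac{d_H(\omega,\omega')}{N},\qquad n\varepsilon^2\le N,\qquad\varepsilon^2\ge4^{-m}n^{-\frac{2m}{2m+p}}.$$

*Proof.* The supports are disjoint, so derivatives of order $j$ are bounded by $C_jak^{j-m}$. Interpolation between consecutive integer orders gives the two norm bounds. The integral identity follows by scaling, and the last two inequalities follow from the choice of $k$. ∎
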